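# A Pythagorean Law for the Primal and Dual Errors of Birkhoff Methods over Arbitrary Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct Birkhoff method makes one error when it integrates the state and another when its multipliers integrate the costate. The covector mapping principle constrains only their sum, the commutation defect. We ask whether two large errors can cancel and prove that they cannot: on every polynomial grid with positive quadrature weights, the two errors are nearly orthogonal. As a result, the distance from the Birkhoff matrix to exact integration equals the weighted norm of the defect, up to $\mathcal O(1/N)$. The constant is absolute and the order is sharp. Nothing is assumed about the spacing of the nodes or the size of the defect. The defect therefore also determines the condition number up to a constant factor, bounds the Lebesgue constant, and certifies discrete solutions of nonlinear problems. An explicit family of grids shows that convergent positive quadrature does not by itself make the defect small.

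## I. Introduction

Birkhoff methods transcribe a trajectory optimization problem by means of an integration matrix. They grew out of the well-conditioned collocation method of Wang et al. [1] and the interpolants of Ross et al. [2], and are now implemented on several Legendre and Chebyshev grids [3, 4]. Ross [5] developed their theory over an arbitrary grid. Its central object is the matrix

$$\delta^N=WB^b+(B^a)^TW,\tag{1}$$

where $B^a$ and $B^b$ are the Birkhoff matrices and $W$ holds the quadrature weights. When $\delta^N$ vanishes, discretization commutes with dualization. This is the covector mapping principle (CMP), and we call $\delta^N$ the *commutation defect*.

The CMP says that a direct and an indirect method agree with each other. It does not say that either is close to the continuous problem. This raises a question: *can a Birkhoff method nearly commute with dualization while its primal and dual equations are both badly wrong?*

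Earlier work bears on this question from three directions.

1. In Runge–Kutta language, (1) is the algebraic stability matrix of a collocation method, and it vanishes only on the Gauss grid [6]. Its relation to discrete adjoints is explained in [7, 8]. The W-transformation [6] puts $B^a$ in Hessenberg form. Recovering that form from its symmetric part requires a triangular truncation, which in general costs a factor $\log N$.
2. Hager and coauthors base their convergence theories for Gauss and Radau collocation on uniform bounds for integration matrices [9, 10]. These bounds were proved for those two grids in [11]. The Lobatto adjoint is analyzed in [12]. All of this uses quadrature exactness of degree about $2N$. Over arbitrary grids, Gong et al. [13] study dual consistency for differentiation matrices.
3. An arbitrary grid is exact only to degree $N$, and convergence of its quadrature leaves much freedom. Bloom et al. [14] showed that half of the nodes may then have any distribution.

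This paper answers the question in the negative for every grid with positive weights. Positivity is what allows the weights to define the inner product used in [5]. The results are as follows:

1. The primal and dual errors are nearly orthogonal (Theorem 1).
2. Each of them has the same norm as the defect, up to $\mathcal O(1/N)$ (Theorem 2).
3. Commutation and $\mathcal O(1)$ conditioning, which appear in [5] as separate advantages, are governed by the same number (Corollary 1).
4. A test on $\delta^N$ alone guarantees that the direct and indirect methods approximate a regular extremal (Theorem 3).

We also show that the two hypotheses of [5] do not imply $\delta^N\to0$, contrary to Theorem 1 of that paper (Proposition 1). The size of the defect must therefore be checked for each family of grids.

## II. What Does the Commutation Defect Measure?

### A. Primal and Dual Errors

Let $\pi^N=\{\tau_0<\dots<\tau_N\}\subset[-1,1]$ and $n=N+1$. Let $\mathbb P_k$ be the polynomials of degree at most $k$, and let $\ell_j\in\mathbb P_N$ be the Lagrange basis. Unmarked integrals are over $[-1,1]$. Put

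$$Kg(\tau)=\int_{-1}^{\tau}g,\qquad K^*g(\tau)=\int_\tau^1g,\qquad B_{ij}=K\ell_j(\tau_i),\qquad w_j=\int\ell_j .$$

Then $B^a=B$, $B^b=B-\mathbf 1w^T$ and $W=\operatorname{diag}(w_j)$. We write $[f]$ for the vector of nodal values of $f$, and

$$Q(f)=\sum_j w_jf(\tau_j),\qquad \mathcal E(f)=Q(f)-\int f .$$

For $f\in\mathbb P_N$ we have $\mathcal E(f)=0$ and $B[f]=[Kf]$.

**Definition 1.** A grid is *positive* if $w_j>0$ for all $j$. Its *cells* $I_0,\dots,I_N$ are the consecutive intervals of lengths $w_0,\dots,w_N$ that partition $[-1,1]$.

We identify a vector $V$ with the step function equal to $V_j$ on $I_j$. The $L^2$ inner product then restricts to $\langle V,\Omega\rangle=V^TW\Omega$, and the adjoint of $B$ is $B^*=W^{-1}B^TW$. All norms $\|\cdot\|_p$ are $L^p$ norms, and $\Pi$ denotes averaging over the cells. The weighted defect is the self-adjoint matrix

$$\Delta=W^{-1}\delta^N=B+B^*-\mathbf 1w^T .$$

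For $f,g\in\mathbb P_N$, the definitions give

$$\langle\Delta[f],[g]\rangle=\mathcal E\big((Kf\,Kg)'\big).\tag{2}$$

The state is discretized as $X=x^a\mathbf 1+BV$, where $V$ represents $\dot x$. Let $\Omega$ represent $\dot\lambda$, with $\lambda^b=\lambda^a+w^T\Omega$. The indirect method and the stationarity conditions of the weighted Lagrangian in [5] give, respectively,

$$\Lambda=\lambda^a\mathbf 1+B\Omega,\qquad\qquad \Lambda=\lambda^b\mathbf 1-B^*\Omega=\lambda^a\mathbf 1+(B-\Delta)\Omega.\tag{3}$$

The direct method thus replaces $K$ by $B$ and $K^*$ by $B^*$.

**Definition 2.** The *primal error* is $F=B\Pi-K$. The *dual error* is its adjoint, $F^*=B^*\Pi-K^*$. The *defect norms* are

$$\epsilon_2=\|\Delta\|_{2\to2},\qquad \epsilon_\infty=\|\Delta\|_{2\to\infty}=\max_j\frac1{w_j}\Big(\sum_k\frac{(\delta^N_{jk})^2}{w_k}\Big)^{1/2}.$$

Equivalently, $\epsilon_2$ is the spectral norm of $W^{-1/2}\delta^NW^{-1/2}$. Since $Kg+K^*g=\int g$,

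$$F+F^*=\Delta\Pi.\tag{4}$$

Our question is how much cancellation can occur in (4).

### B. Convergent Quadrature Does Not Control the Defect

The two hypotheses of [5] ask that $Q$ converge on state derivatives and on bounded integrable functions. We read integrability in Riemann's sense, since no sequence of grids could work otherwise. By Steklov's theorem, every sequence of positive grids has this property [15, §15.2]. Let $\mathsf L_k$ be the Legendre polynomials.

**Proposition 1.** Let $n=2m$ and $0<t<1$. The zeros of $\omega=\mathsf L_m^2-t^2\mathsf L_{m-1}^2$ form a positive grid, and

$$|(\Delta\mathbf 1)_j|=\frac1{2t}\left|1-t^2\,\frac{2m+1}{2m-1}\right|,\qquad j=0,\dots,N.\tag{5}$$

*Proof.* Each factor $\omega_\pm=\mathsf L_m\pm t\mathsf L_{m-1}$ has $m$ simple zeros in $(-1,1)$ [15, §3.3], and the factors have no common zero. Since $\omega_\pm$ is orthogonal to $\mathbb P_{m-2}$, the interpolatory rule on its zeros is exact on $\mathbb P_{2m-2}$. Its weights are therefore positive. By the Christoffel–Darboux formula, they are the values of $2/(m\,\omega_\pm'\mathsf L_{m-1})$.

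The polynomials $\omega_\pm\mathsf L_{m-1}$ have the same leading term, and the respective rules integrate them with opposite errors. The average of the two rules is thus exact on $\mathbb P_{2m-1}$, so it is $Q$. At a zero of $\omega_\pm$ we have $\omega_\mp=\mp2t\mathsf L_{m-1}$. Hence $w_j\omega'(\tau_j)=\mp2t/m$.

The polynomial $((1+\tau)K\ell_j)'$ differs from $(1+1/n)\,\omega/\omega'(\tau_j)$ by an element of $\mathbb P_N$. By (2),

$$(\Delta\mathbf 1)_j=-\frac{1+1/n}{w_j\omega'(\tau_j)}\int\omega .$$

Substituting $\int\omega=2/(2m+1)-2t^2/(2m-1)$ gives (5). ∎

**Remark 1.** With $t=2^{-N}$, the largest entry of $\delta^N$ grows exponentially. A fixed $t$ already produces wrong controls. Consider minimizing $\frac12\int u^2-x_1(1)$ subject to $\dot x_1=x_2$, $\dot x_2=u$, $x(-1)=0$. The solution is $u=1-\tau$. The direct method minimizes $\frac12\|U\|_2^2-\langle\mathbf 1,BU\rangle$ and returns

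$$U=B^*\mathbf 1=[1-\tau]+\Delta\mathbf 1 .$$

For $t=1/2$, the error at every node tends to $3/4$ in absolute value.

## III. Mathematical Foundations of Positive Quadrature over an Arbitrary Grid

From now on the grid is positive and $N\ge20$. In Sections III and IV, the symbols $C$, $\lesssim$, $\asymp$ and $\mathcal O$ involve absolute constants only. We treat two pairs of exponents together:

$$(p,p',\sigma)=(2,\,2,\,n^{-1})\qquad\text{or}\qquad(p,p',\sigma)=(\infty,\,1,\,n^{-1/2}).\tag{6}$$

Let $\rho(\tau)=\sqrt{1-\tau^2}$, and let $T_k$ and $U_k$ be the Chebyshev polynomials. We use three classical results.

* **Bernstein–Markov inequalities** [16]. For $f\in\mathbb P_k$ and $q\in\{1,2,\infty\}$, we have $\|\rho f'\|_q\lesssim k\|f\|_q$ and $\|f'\|_q\lesssim k^2\|f\|_q$.
* **Chebyshev–Markov–Stieltjes inequalities** [15, §3.41]. Let $\xi_1<\dots<\xi_l$ be the Gauss–Legendre nodes, and let $s_k$ be the sum of the first $k$ Gauss weights. If a positive measure $\mu$ on $[-1,1]$ agrees with Lebesgue measure on $\mathbb P_{2l-1}$, then $\mu[-1,\xi_k]\le s_k\le\mu[-1,\xi_{k+1})$ for $1\le k<l$.
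* **Bruns' inequalities** [15, §6.21]. The $k$th smallest of the angles $\arccos\xi_i$ lies between $(k-\frac12)\pi/(l+\frac12)$ and $k\pi/(l+\frac12)$.

Define

$$d=5\pi/n,\qquad h(y)=d\,(\rho(y)+d),\qquad A(y,r)=\{x:|\arccos x-\arccos y|\le r\}.$$

The intervals $A(y,d)$ and $A(y,2d)$ have length $\asymp h(y)$, and $h(x)\asymp h(y)$ for $x\in A(y,2d)$. Let $\chi(t)=\tau_j$ for $t\in I_j$, so that $[f]=f\circ\chi$.

### A. Sampling and Smoothing

The first two lemmas are of a standard type. See [17] for quadrature sum estimates such as (8).

**Lemma 1.** For almost every $t$, $\chi(t)\in A(t,d)$. Moreover,

$$\|[f]-f\|_p\lesssim\sigma\|f'\|_2\qquad(f\in H^1),\tag{7}$$

$$\|[f]\|_q\lesssim\|f\|_q\qquad(f\in\mathbb P_{3n},\ q\in\{1,2,\infty\}),\tag{8}$$

$$\|K(I-\Pi)\|_{p'\to2}+\|K^*(I-\Pi)\|_{p'\to2}\lesssim\sigma.\tag{9}$$

*Proof.* Take $l=\lfloor n/2\rfloor$, $\xi_0=-1$, $\xi_{l+1}=1$ and $s_0=0$. Suppose $s_{k-1}<t+1<s_k$. Apply the Chebyshev–Markov–Stieltjes inequalities to Lebesgue measure and to $Q$. They place both $t$ and $\chi(t)$ in $[\xi_{k-1},\xi_{k+1}]$. By Bruns' inequalities, this interval has angular length at most $\frac52\pi/(l+\frac12)\le d$.

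The case $p=\infty$ of (7) now follows from Cauchy–Schwarz. If $s$ lies between $t$ and $\chi(t)$, both points belong to $A(s,d)$. Hölder's inequality and Fubini's theorem therefore give

$$\|[f]-f\|_q^q\le\int|A(s,d)|^q\,|f'(s)|^q\,ds\lesssim\|hf'\|_q^q,\qquad q=1,2.$$

This proves (7) for $p=2$. With the Bernstein–Markov inequalities it proves (8), whose case $q=\infty$ is trivial.

The kernels of the operators in (9) are bounded by one and vanish unless both arguments lie in the same cell. Since $w_j\le2d$, Young's convolution inequality gives (9). ∎

**Lemma 2.** Let $m=\lfloor n/2\rfloor-1$. There is a linear map $S:L^1\to\mathbb P_m$ with $\int Sg=\int g$ and

$$\|S\|_{p'\to p'}\lesssim1,\qquad\|S\|_{p'\to2}\lesssim n\sigma,\qquad\|KS-K\|_{p'\to2}+\|KS-K\|_{2\to p}\lesssim\sigma .$$

*Proof.* We use Jackson's kernel. Let $k$ be the largest odd integer with $4(k-1)\le m$. Put $J(u)=c\,(T_k(u/2)/u)^4$, with $c$ chosen so that $\int J=1$. Since $|T_k(u/2)|=|\sin(k\arcsin(u/2))|$, we have $0\le J(u)\lesssim n(1+n|u|)^{-4}$ on $[-2,2]$. Define

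$$Sg(x)=\int\frac{J(x-y)}{\int J(t-y)\,dt}\,g(y)\,dy .$$

The denominator is at least $1/2$, and $S$ preserves integrals. The kernel of $KS-K$ is bounded by $2\int_{|x-y|}^2J\lesssim(1+n|x-y|)^{-3}$. All the estimates follow from Young's inequality. ∎

### B. Two Estimates at Full Degree

A positive rule that is exact to degree $N$ preserves the $L^2$ norm on $\mathbb P_{\lfloor N/2\rfloor}$. At higher degrees, a large polynomial can have tiny weighted samples. The next lemma shows that samples of the derivative recover the missing information, on every positive grid.

**Lemma 3.** If $P\in\mathbb P_n$ and $P(\pm1)=0$, then

$$\|P\|_2\lesssim\|[P]\|_2+\sigma\|[P']\|_{p'}.\tag{10}$$

*Proof.* By the inequalities of Hardy and Markov,

$$\|P/\rho\|_2^2\le\|P\|_2\|P/\rho^2\|_2\lesssim\|P\|_2\|P'\|_2\lesssim n^2\|P\|_2^2.\tag{11}$$

For $|y|<1$, let $g_y(x)=(P(x)-P(y))/(x-y)$. Differentiating $P=P(y)+(x-y)g_y$ gives

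$$g_yP'-g_y'P=g_y^2-P(y)g_y'.$$

The rule $Q$ is exact on $g_y'$, and $g_y(1)-g_y(-1)=-2P(y)/(1-y^2)$. Hence

$$Q(g_y^2)+\frac{2P(y)^2}{1-y^2}=Q(g_yP'-g_y'P).\tag{12}$$

We estimate $\mathcal D=\int Q(g_y^2)\rho(y)\,dy$ from both sides.

*Upper bound.* Write $P=\sum_{a=0}^nc_aU_a$, so that $\sum c_a^2=\frac2\pi\int P^2\rho$. The classical Hilbert transform formula for $\rho U_a$ gives, on $(-1,1)$,

$$\widetilde P(x):=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\rho(y)P(y)}{x-y}\,dy=\sum_ac_aT_{a+1}(x).$$

In particular, $\int g_y(x)\rho(y)\,dy=\pi(xP(x)-\widetilde P(x))$. Integrating (12) against $\rho$ yields

$$\mathcal D\le\pi\,Q(\widetilde P'P-\widetilde PP'-P^2).$$

The Hilbert transform is an isometry of $L^2(\mathbb R)$ and commutes with differentiation. Also, $\rho P$ extended by zero lies in $H^1(\mathbb R)$. Thus $\|\widetilde P\|_2\le\|P\|_2$ and, by (11) and Bernstein's inequality,

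$$\|\widetilde P'\|_2\le\|(\rho P)'\|_2\lesssim n\|P\|_2 .$$

Furthermore, $\|\widetilde P\|_\infty\le\sum|c_a|\lesssim\sqrt n\,\|P\|_2$. So $\|\widetilde P\|_p\lesssim n\sigma\|P\|_2$ in both cases of (6). By (8),

$$\mathcal D\lesssim n\|P\|_2\big(\|[P]\|_2+\sigma\|[P']\|_{p'}\big).\tag{13}$$

*Lower bound.* For $\tau_j\in A(y,2d)$ we have

$$P(y)^2\lesssim P(\tau_j)^2+h(y)^2g_y(\tau_j)^2 .$$

These nodes have total weight $\gtrsim h(y)$, because $\chi$ maps $A(y,d)$ into $A(y,2d)$. Multiply by $w_j$, sum over these nodes, and multiply by $d\rho(y)/h(y)^2$. Since $d\rho\le h$, we obtain

$$\frac{\rho(y)}{\rho(y)+d}\,P(y)^2\lesssim\frac1{h(y)}\sum_{\tau_j\in A(y,2d)}w_jP(\tau_j)^2+d\,\rho(y)\,Q(g_y^2).$$

The integral of $1/h$ over $A(\tau_j,2d)$ is $\mathcal O(1)$. The right side therefore has integral $\lesssim\|[P]\|_2^2+d\,\mathcal D$. For the left side, Cauchy–Schwarz gives

$$\|P\|_2^4\le\Big(\int\frac{\rho P^2}{\rho+d}\Big)\big(\|P\|_2^2+d\,\|P\|_2\|P/\rho\|_2\big),$$

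and the last factor is $\lesssim\|P\|_2^2$ by (11). Hence $\|P\|_2^2\lesssim\|[P]\|_2^2+d\,\mathcal D$. Together with (13), this proves (10). ∎

The second estimate says that a primitive aliases $n$ times less than its derivative.

**Lemma 4.** Let $P\in\mathbb P_n$ with $P(\pm1)=0$. Suppose $|Q(P'f)|\le\beta\|f'\|_2$ for all polynomials $f$. Then, for every $r\in\mathbb P_n$,

$$|\mathcal E(Pr)|\lesssim n^{-1}\,(\|P\|_2+\beta)\,(\|r\|_\infty+\|r'\|_2).$$

*Proof.* Integration by parts gives

$$|\mathcal E(P'f)|\le(\|P\|_2+\beta)\|f'\|_2.\tag{14}$$

Since $nP-\tau P'\in\mathbb P_N$, we have $n\mathcal E(P)=\mathcal E(\tau P')$. This handles the constant Chebyshev coefficient of $r$, which is at most $\|r\|_\infty$ in modulus. We may thus write

$$r=\sum_{b=1}^nr_bT_b,\qquad P=\sum_{a=0}^nc_aU_a,\qquad\text{with}\quad\sum b^2r_b^2\le\|r'\|_2^2,\quad\sum c_a^2\le\|P\|_2^2 .$$

With the convention $U_{-k}=-U_{k-2}$,

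$$2U_aT_b=U_{a+b}+U_{a-b},\qquad 2T_{a+1}U_{b-1}=U_{a+b}-U_{a-b}.$$

In our range of indices, $U_{a-b}\in\mathbb P_N$. Therefore

$$\Gamma_{ab}:=\mathcal E(U_aT_b)=\mathcal E(T_{a+1}U_{b-1}),\qquad\Gamma_{ab}=0\ \text{ if }\ n-a>b .$$

The matrix $\Gamma$ has spectral norm $\mathcal O(1)$. Indeed, for $f,g\in\mathbb P_n$, (8) gives

$$|\mathcal E(fg)|\lesssim\|fg\|_1\le\Big(\int f^2\rho\Big)^{1/2}\Big(\int g^2/\rho\Big)^{1/2}.$$

Now split

$$(n+1)\,\mathcal E(Pr)=\sum_{a,b}\Gamma_{ab}\,(a+1)c_a\,r_b+\sum_{a,b}\Gamma_{ab}\,\frac{n-a}{b}\,c_a\,(br_b).\tag{15}$$

In every nonzero term of the second sum, $1\le n-a\le b$. Hence

$$\frac{n-a}{b}=e^{-|\log(n-a)-\log b|}=\frac1\pi\int_{\mathbb R}\frac{(n-a)^{is}\,b^{-is}}{1+s^2}\,ds,$$

a device familiar from commutator estimates [18]. The numerator only changes the phases of $c_a$ and $br_b$. The second sum is therefore $\mathcal O(\|P\|_2\|r'\|_2)$.

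For the first sum, put $\hat r=\sum r_bU_{b-1}$. The identity $(a+1)T_{a+1}=\tau U_a-\rho^2U_a'$ shows that this sum equals

$$\mathcal E(\tau P\hat r)-\mathcal E(P'\rho^2\hat r).$$

Since $\|U_{b-1}\|_2^2\lesssim\log(2b)$, Cauchy–Schwarz gives $\|\hat r\|_2\lesssim\|r'\|_2$. By (8), the first term is $\mathcal O(\|P\|_2\|r'\|_2)$. Also, $(\rho^2\hat r)'=-\tau\hat r-\sum br_bT_b$ has $L^2$ norm $\lesssim\|r'\|_2$, so (14) bounds the second term. ∎

## IV. The Pythagorean Law and Its Consequences

### A. Near-Orthogonality of the Two Errors

Cauchy–Schwarz bounds $\langle FV,F^*\Omega\rangle$ by the product of the two errors. The following bound is linear in the errors and carries a small factor. Let $e_j$ be the $j$th coordinate vector.

**Theorem 1 (Orthogonality Theorem).** Let $\pi^N$ be a positive grid with $N\ge20$. Assume one of the following:

1. $V$ and $\Omega$ are vectors with $\|V\|_2,\|\Omega\|_2\le1$, and $\sigma=n^{-1}$.
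2. $V=\Omega=e_j/w_j$ for some $j$, and $\sigma=n^{-1/2}$.

Then

$$|\langle FV,F^*\Omega\rangle|\le C\sigma\big(\|FV\|_2+\|F^*\Omega\|_2+\sigma\big).\tag{16}$$

*Proof.* The two cases correspond to (6), and $\|V\|_{p'},\|\Omega\|_{p'}\le1$ in both. Put $\alpha=\|FV\|_2+\sigma$.

*Step 1: The primal error is nearly a sampled polynomial.* Let $s=SV$ and $Z=V-[s]$. Then $\|Z\|_{p'}\lesssim1$ and $\int Z=0$. Let $P=K\sum_iZ_i\ell_i$. Thus $P\in\mathbb P_n$, $P(\pm1)=0$, $[P']=Z$ and $[P]=BZ$. We have

$$FV=[P]+([Ks]-Ks)+(KSV-KV).$$

By (7) with $p=2$ and Lemma 2, the last two terms are $\mathcal O(\sigma)$ in $L^2$. With Lemma 3, this gives

$$\|FV-[P]\|_2\lesssim\sigma,\qquad\|[P]\|_2+\|P\|_2\lesssim\alpha.\tag{17}$$

*Step 2: The vector $Z$ is weakly small.* We claim that

$$|\langle Z,[f]\rangle|\lesssim\sigma\|f'\|_2\qquad(f\in H^1).\tag{18}$$

Let $f_1=f(-1)+KSf'\in\mathbb P_{m+1}$. By Lemma 2 and (7), $\|f_1'\|_2\lesssim\|f'\|_2$ and $\|[f]-[f_1]\|_p\lesssim\sigma\|f'\|_2$. It therefore suffices to treat $f_1$. Since $2m+1\le N$, the rule $Q$ is exact on $sf_1$. Integration by parts gives

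$$\langle Z,[f_1]\rangle=\langle V,[f_1]-f_1\rangle+\langle KSV-KV,f_1'\rangle .$$

Both terms are $\mathcal O(\sigma\|f'\|_2)$, which proves (18). In particular, Lemma 4 applies to $P$ with $\beta\lesssim\sigma$.

*Step 3: An exact formula for $B[P]$.* Take $c=0$ in case 1 and $c=\tau_j$ in case 2, and let $Y=\operatorname{diag}(\tau_i-c)$. The polynomial $nP-(\tau-c)P'$ lies in $\mathbb P_N$, so $B$ integrates it exactly. This yields

$$B[P]=[KP]+\tfrac1n\big([KP]-Y[P]+BYZ\big).$$

Put $\psi=K^*\Omega$, so that $B^*\Omega=F^*\Omega+\psi$. Then $\langle[P],F^*\Omega\rangle=\mathcal M+\mathcal R/n$, where

$$\mathcal M=\langle[KP],\Omega\rangle-\langle[P],\psi\rangle,$$

$$\mathcal R=\langle[KP],\Omega\rangle-\langle[P],Y\Omega\rangle+\langle YZ,F^*\Omega\rangle+\langle YZ,\psi\rangle .$$

*Step 4: The main term.* By (7) and (17), $\langle[KP],\Omega\rangle=\langle P,\psi\rangle+\mathcal O(\sigma\alpha)$. Let $r=K^*S\Omega\in\mathbb P_{m+1}$. Since $\psi-r=(KS-K)\Omega$, Lemma 2 and (7) give

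$$\|r\|_\infty+\|r'\|_2\lesssim n\sigma,\qquad\|\psi-r\|_2+\|\psi-[r]\|_2\lesssim\sigma .$$

Hence $\mathcal M=-\mathcal E(Pr)+\mathcal O(\sigma\alpha)$. By Lemma 4, $\mathcal M=\mathcal O(\sigma\alpha)$.

*Step 5: The remainder.* We bound the four terms of $\mathcal R$ in order.

* The first is at most $\|KP\|_\infty\|\Omega\|_1\lesssim\alpha$.
* The second is $\mathcal O(\alpha)$ in case 1. It vanishes in case 2, where $Y\Omega=0$.
* The third is $\mathcal O(n\sigma\|F^*\Omega\|_2)$, because $\|YZ\|_2\lesssim n\sigma$. In case 2 this follows from $YZ=-Y[s]$.
* The fourth is $\mathcal O(n\sigma^2)$. In case 2 it is at most $\|YZ\|_1\|\psi\|_\infty\lesssim1$. In case 1 it equals $\langle Z,[\tau\psi]\rangle+\langle YZ,\psi-[\psi]\rangle$, which is $\mathcal O(1/n)$ by (18) and (7).

Since $1/n\le\sigma$, we obtain $|\langle[P],F^*\Omega\rangle|\lesssim\sigma(\alpha+\|F^*\Omega\|_2)$. The first estimate in (17) completes the proof. ∎

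### B. The Defect Equals the Error

**Theorem 2 (Pythagorean Law).** There is an absolute constant $C$ such that the following hold on every positive grid with $N\ge20$.

1. For every vector $V$,
$$\Big|\,\|\Delta V\|_2-\sqrt{\|FV\|_2^2+\|F^*V\|_2^2}\,\Big|\le\frac CN\|V\|_2.\tag{19}$$
2. The error satisfies $\|F^2\|_{2\to2}\le(C/N)\|F\|_{2\to2}$, and
$$\big|\,\|B\Pi-K\|_{2\to2}-\epsilon_2\,\big|\le\frac CN.\tag{20}$$
3. In the uniform norm,
$$\tfrac12\epsilon_\infty\le\max\{\|F\|_{2\to\infty},\|F^*\|_{2\to\infty}\}\le\epsilon_\infty+\frac C{\sqrt N}.\tag{21}$$

*Proof.* Take $V=\Omega$ in either case of Theorem 1, and put $R^2=\|FV\|_2^2+\|F^*V\|_2^2$. By (4) and (16),

$$\big|\,\|\Delta V\|_2^2-R^2\,\big|\lesssim\sigma(R+\sigma).$$

If $R\ge\sigma$, divide by $\|\Delta V\|_2+R$. Otherwise use $\|\Delta V\|_2\le\sqrt2R$. Either way,

$$\big|\,\|\Delta V\|_2-R\,\big|\lesssim\sigma.\tag{22}$$

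In case 1 this is (19).

In case 2, it bounds $\|FV\|_2$ and $\|F^*V\|_2$ by $\epsilon_\infty+C\sigma$ for $V=e_j/w_j$. We have $\Pi g=\sum_j(\int_{I_j}g)\,e_j/w_j$ and $F=F\Pi-K(I-\Pi)$, with a similar formula for $F^*$. By (9), both $\|F\|_{1\to2}$ and $\|F^*\|_{1\to2}$ are at most $\epsilon_\infty+C\sigma$. Duality gives the upper bound in (21). The lower bound follows from (4).

For part 2, all norms are $2\to2$ norms. Let $\eta=\|F\|$. The singular values of $K$ are $4/((2k-1)\pi)$, $k\ge1$, and $B\Pi$ has rank at most $n$. Hence

$$\eta\ge\frac4{(2n+1)\pi}.\tag{23}$$

By (9), Theorem 1 extends from step functions to $L^2$. With (23), it gives $\|F^2\|\lesssim n^{-1}(\eta+n^{-1})\lesssim\eta/n$. Now $F^*F=(F+F^*)F-F^2$, so

$$\eta^2\le\epsilon_2\,\eta+C\eta/n .$$

For the reverse inequality, consider the row operator $G=[F\ \ F^*]$. The diagonal blocks of $G^*G$ have norm $\eta^2$, and its off-diagonal blocks have norm $\|F^2\|$. Thus $\|FF^*+F^*F\|=\|G^*G\|\le\eta^2+\|F^2\|$. It follows that

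$$\epsilon_2^2=\|(F+F^*)^2\|\le\eta^2+3\|F^2\|\le(\eta+C/n)^2 .$$

These two inequalities prove (20). ∎

**Remark 2.** The orders of the remainders are sharp. On the Gauss grid $\Delta=0$, while (23) still holds. Testing $F$ on $e_j/\sqrt{w_j}$ for the longest cell gives $\|F\|_{2\to\infty}\ge\frac12\sqrt{2/n}$ on every positive grid.

**Remark 3.** The law fails if two degrees of exactness are given up. On the Gauss grid, let $\phi_k$ be the normalized vector $[\mathsf L_k]$. Following Brugnano et al. [19], add to $B$ the skew-adjoint operator

$$\mu\big(\phi_N\langle\phi_{N-1},\cdot\rangle-\phi_{N-1}\langle\phi_N,\cdot\rangle\big).$$

The new matrix has zero defect and integrates $\mathbb P_{N-2}$ exactly. Its error is at least $|\mu|-C/N$, and $\mu$ is arbitrary. Thus commutation and a high order of exactness do not suffice for general integration matrices.

### C. Condition Numbers and the Distribution of Nodes

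**Corollary 1.** On every positive grid with $N\ge20$:

1. The condition number $\kappa$ of the Birkhoff block $[\,I\ \ {-B}\,]$ in the weighted norm satisfies
$$\kappa\asymp1+\epsilon_2,\qquad\big|\kappa-\sqrt{1+16/\pi^2}\,\big|\le\epsilon_2+C/N .$$
2. The rows of $BW^{-1/2}$ and $B^*W^{-1/2}$ have Euclidean norm at most $\sqrt2+\epsilon_\infty+C/\sqrt N$.
3. The Lebesgue constant $\max_\tau\sum_j|\ell_j(\tau)|$ is at most $CN^3(1+\epsilon_2)$.

*Proof.* We have $\kappa^2=(1+s_{\max}^2)/(1+s_{\min}^2)$ in terms of the singular values of $B$. By (20), $|s_{\max}-4/\pi|\le\epsilon_2+C/N$. By the definition of $\Delta$, $\epsilon_2\le2s_{\max}+2$. Testing on $[\mathsf L_m]$, with $m$ as in Lemma 2 and $K\mathsf L_m=(\mathsf L_{m+1}-\mathsf L_{m-1})/(2m+1)$, gives $s_{\min}\lesssim1/n$. This proves part 1.

Part 2 follows from (21) and $\|K\|_{2\to\infty}=\|K^*\|_{2\to\infty}=\sqrt2$.

For part 3, let $f\in\mathbb P_N$ with $\|[f]\|_\infty\le1$, and put $P=K(f-\frac12\int f)$. Lemma 3 and the bound on $s_{\max}$ give $\|P\|_2\lesssim1+\epsilon_2$. Expansion in Legendre polynomials gives $\|P\|_\infty\le(n+1)\|P\|_2$. Markov's inequality completes the proof. ∎

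**Remark 4.** Part 2 extends property (P2) of [9, 11] to all positive grids, with an additive remainder. Part 3 restricts the nodes. Subexponential Lebesgue constants force the arcsine distribution [20]. Hence, if $\epsilon_2$ grows subexponentially, the whole grid has the arcsine distribution in the limit. The freedom left by convergent quadrature in [14] disappears.

## V. A Covector Mapping Theorem for Solutions

Consider the vector-valued problem

$$(P)\qquad\text{minimize }E(x(-1),x(1))\quad\text{subject to}\quad\dot x=f(x,u),\quad e(x(-1),x(1))=0,$$

with $C^2$ data. Its direct discretization $(P^N_a)$ minimizes $E(x^a,x^b)$ subject to

$$X=x^a\mathbf 1+BV,\qquad V=f(X,U),\qquad x^b=x^a+w^TV,\qquad e(x^a,x^b)=0 .$$

Let $H=\lambda^Tf$, $\bar E=E+\nu^Te$, $y=(x,\lambda)$ and $\varphi=(H_\lambda,-H_x)$. For $\zeta=(y,u,y^a,y^b,\nu)$ and a linear operator $\mathcal T$, define

$$\Phi_{\mathcal T}(\zeta)=\Big(y-y^a-\mathcal T\varphi,\ \ H_u,\ \ y^b-y^a-\!\int\!\varphi,\ \ e,\ \ \lambda^a+\bar E_{x^a},\ \ \lambda^b-\bar E_{x^b}\Big).$$

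Extremals of $(P)$ are the zeros of $\Phi_{\mathcal T}$ for $\mathcal T_0=\operatorname{diag}(K,K)$. By (3), the indirect Birkhoff equations and the Karush–Kuhn–Tucker equations of $(P^N_a)$ are $\Phi_{\mathcal T}=0$ on step functions, with

$$\mathcal T_{\rm ind}=\mathcal T_0+\operatorname{diag}(F,F),\qquad\mathcal T_{\rm dir}=\mathcal T_0+\operatorname{diag}(F,-F^*).\tag{24}$$

**Definition 3.** An extremal $\zeta^*$ is *regular* if $u^*$ is continuous, $H_{uu}$ is invertible along it, and the linearized extremal equations have only the zero solution. It is *coercive* if the second variation $\bar E''+\int H''$ in the primal variables is $L^2$-coercive on the kernel of the linearized constraints.

Let $\hat\zeta$ be $\zeta^*$ with $y^*$ and $u^*$ replaced by their samples. Put

$$\mathsf A_N=\inf_{q\in\mathbb P_N}\|\dot y^*-q\|_\infty,\qquad\mathsf D_N=\|\Delta[\dot\lambda^*]\|_\infty .$$

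**Theorem 3.** Let $\zeta^*$ be a regular extremal and let $M>0$. There are $\gamma,r,c>0$, independent of the grid, with the following property. Assume:

1. The grid is positive and $\epsilon_\infty\le M$.
2. $\epsilon_2+\mathsf D_N+1/N\le\gamma$.

Then the indirect and direct systems each have exactly one solution within uniform distance $r$ of $\hat\zeta$, and

$$\|\zeta_{\rm ind}-\hat\zeta\|_\infty\le c\,\mathsf A_N,\qquad c^{-1}\mathsf D_N-c\,\mathsf A_N\le\|\zeta_{\rm dir}-\hat\zeta\|_\infty\le c\,(\mathsf D_N+\mathsf A_N).\tag{25}$$

At these solutions, both Jacobians have maximum-norm condition number at most $c$. If $\zeta^*$ is also coercive, then $\zeta_{\rm dir}$ gives a strict local minimizer of $(P^N_a)$.

*Proof.* We follow the usual consistency and stability scheme, as in [7, 9]. Theorem 2 supplies the stability. Constants may now depend on $M$ and on the problem and its extremal.

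*Stability in $L^2$.* The linearization of $\Phi_{\mathcal T_0}$ at $\zeta^*$ extends to $L^2$. It is a compact perturbation of an invertible block triangular operator, because $K$ is compact and $H_{uu}$ is invertible. It is injective by regularity, and hence invertible.

Let $\mathcal T$ be either operator in (24). By (20), $\|\mathcal T-\mathcal T_0\|_{2\to2}\lesssim\gamma$. By Lemma 1, $\|\hat\zeta-\zeta^*\|_\infty\to0$ as $N\to\infty$, uniformly over positive grids. For small $\gamma$, the operator $\Phi_{\mathcal T}'(\hat\zeta)$ therefore has a uniformly bounded inverse in $L^2$.

*Stability in $L^\infty$.* By (21), $\|\mathcal T\|_{2\to\infty}\lesssim1$. Suppose $\Phi_{\mathcal T}'(\hat\zeta)\xi=g$. The first block row and the $L^2$ estimate bound the $y$-component of $\xi$ uniformly by a multiple of $\|g\|_\infty$. The second row then bounds the $u$-component. Step functions form a finite-dimensional invariant subspace, so the discrete Jacobian and its inverse are uniformly bounded in the maximum norm. Near $\hat\zeta$, the map $\Phi'_{\mathcal T}$ also has a modulus of continuity that does not depend on the grid.

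*Consistency.* For $q\in\mathbb P_N$,

$$[y^*]-y^*(-1)-B[\dot y^*]=[K(\dot y^*-q)]-B[\dot y^*-q].$$

Also, $|\mathcal E(\dot y^*)|\le4\mathsf A_N$. Thus the indirect residual at $\hat\zeta$ is $\mathcal O(\mathsf A_N)$, and $\mathsf A_N\to0$. The direct residual differs from it only by $\Delta[\dot\lambda^*]$ in the costate row.

Apply the contraction principle to $\zeta\mapsto\zeta-\Phi'_{\mathcal T}(\hat\zeta)^{-1}\Phi_{\mathcal T}(\zeta)$. For small $\gamma$, it gives a unique zero in a ball of fixed radius. The distance of this zero from $\hat\zeta$ is comparable to the residual, and the Jacobian bounds persist on the ball. This proves (25) and the bound on the condition numbers.

*Minimality.* Let $\mathcal A$ be the second variation and $\mathcal C$ the linearized constraint operator in integral form. The range of $\mathcal C$ is closed, because its Volterra row is onto and its other rows are finite in number. Coercivity on $\ker\mathcal C$ then implies that $\mathcal A+\mu\|\mathcal C\,\cdot\|^2$ is coercive on the whole space for large $\mu$. By (20) and (25), the discrete versions of $\mathcal A$ and $\mathcal C$ are small perturbations in operator norm. The second-order sufficient condition therefore holds for $(P^N_a)$. ∎

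**Remark 5.** Both $\epsilon_2$ and $\mathsf D_N$ are $\mathcal O(\epsilon_\infty)$. For a sequence of positive grids, the single condition $\epsilon_\infty\to0$ therefore gives uniform convergence of states, controls and costates at every regular extremal of every problem $(P)$. Unlike [9], Theorem 3 needs neither a small $f_x$ nor a pointwise positive definite Hessian of $H$. It does not cover the control constraints treated there.

**Remark 6.** The Legendre Gauss, Radau and Lobatto grids pass this test. They are exact on $\mathbb P_{2N-1}$, so by (2), $\Delta$ is supported on the span of the orthogonal vectors $[\mathsf L_{N-1}]$ and $[\mathsf L_N]$. These have $L^2$ norm $\asymp N^{-1/2}$ and entries bounded by one. On their span, $B$ has norm $\mathcal O(1/N)$. Hence $\epsilon_2=\mathcal O(N^{-1})$, $\epsilon_\infty=\mathcal O(N^{-1/2})$ and $\mathsf D_N\lesssim\mathsf A_{N-2}$.

## VI. Conclusions

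Agreement between two approximations is usually weak evidence that either is accurate. For polynomial Birkhoff methods on positive grids, it determines the accuracy. The primal and dual errors are nearly orthogonal, so the matrix $\delta^N$ gives the distance to exact integration up to an unavoidable $\mathcal O(1/N)$. The same matrix controls the conditioning, the limiting distribution of the nodes, and the approximation of regular extremals. Since convergent quadrature does not make the defect small, $\epsilon_2$ and $\epsilon_\infty$ should be computed for any new grid. This needs to be done only once, because neither number depends on the control problem.
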